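\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\tp}{\intercal}

\title{The domain of an asymmetric risk-sensitive criterion\\ determines its risk sensitivities}
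\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract}. The asymmetric risk-sensitive criterion of Hu, Ji, Xu and Xue is the initial value of a backward stochastic differential equation (BSDE) with generator $z^{\tp}\Gamma z$, where $\Gamma$ is a constant positive definite matrix. Its domain is the set of nonnegative costs for which the BSDE is solvable. We ask what the domain alone reveals when neither the Brownian motion nor its filtration is known. Consider two criteria built, under equivalent probabilities, from Brownian motions generating the same $\sigma$-field, and suppose that their domains agree. We prove that either both matrices are scalar with the same eigenvalue, or the Brownian motions have the same dimension and the matrices have the same eigenvalues with the same multiplicities. In the nonscalar case the two filtrations are time changes of each other locally, although not always globally. In contrast, the costs attached to any finite set of scenarios reveal only the two extreme eigenvalues, up to an arbitrarily small uniform error. As an application, the associated Lebesgue spaces with a matrix exponent are classified as vector lattices.

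\textbf{Key words}. asymmetric risk-sensitive criterion; quadratic BSDE; minimal solution; Brownian filtration; entropy; time change

\textbf{AMS subject classifications.} 60H10, 93E20, 60G44, 46E30

\section{Introduction}

A decision maker with risk-sensitive parameter $\theta>0$ evaluates a random cost $\xi\geq0$ by $\frac1\theta\log\E[e^{\theta\xi}]$. The costs to which she assigns a finite value are those with
\begin{equation}
\E[e^{\theta\xi}]<+\infty. \label{intro-exp}
\end{equation}
This set determines $\theta$, but it says nothing about the noise behind the costs. Indeed, one probability space is generated by Brownian motions of every dimension, and \eqref{intro-exp} is the same condition for all of them.

To allow different attitudes toward different risk sources, Hu, Ji, Xu and Xue \cite{HJXX}, following an idea of Lazrak and Quenez \cite{LQ}, use the criterion $\cE[\xi]=Y(0)$, where
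\begin{equation}
\left\{
\begin{array}{rl}
dY(t)= & -Z^{\tp}(t)\Gamma Z(t)\,dt+Z^{\tp}(t)\,dW(t),\\
Y(T)= & \xi .
\end{array}
\right. \label{bsde}
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion and $\Gamma$ is a constant positive definite matrix, whose eigenvalues are the sensitivities toward the $d$ sources. A control is admissible in \cite{HJXX} when the BSDE attached to its cost has a minimal solution. We therefore call the set of all $\xi\geq0$ for which \eqref{bsde} is solvable the \emph{domain} of the criterion. For $\Gamma=\frac\theta2\mathrm{I}$ it is given by \eqref{intro-exp}; see \cite{BLS} and the end of Section 3 of \cite{HJXX}. For general $\Gamma$, condition \eqref{intro-exp} is necessary with $\theta=2\gamma_{\min}$ and sufficient with $\theta=2\gamma_{\max}$, where $\gamma_{\min},\gamma_{\max}$ are the extreme eigenvalues. The theory of quadratic BSDEs with unbounded terminal values \cite{BH,DHR} rests on moment conditions of this kind.

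These conditions involve only two numbers, and one may ask whether the domain itself remembers more. \emph{Can the number of risk sources and all the sensitivities be recovered from the set of costs with finite value?} If $W$ is given, the answer is immediate: for a unit vector $e$ and $a\geq0$, the cost $a(e^{\tp}W(T))^2$ is in the domain exactly when $4aT\,e^{\tp}\Gamma e<1$. But the sources are part of what we wish to recover. We shall assume that only the $\sigma$-field and its null sets are given, while the probability, the Brownian motion and the filtration are unknown.

The earlier identification results known to us start from the values of a criterion. For a fixed Brownian motion, the converse comparison theorem \cite{BCHMP} recovers a generator from the solutions of its BSDE. In decision theory, Gorman \cite{Gorman} recovers a tree of separable sets from a preference, and Chew and Sagi \cite{CS} define sources through choices. Kupper and Schachermayer \cite{KS}, Cohen \cite{Cohen}, Berton, Doldi and Maggis \cite{BDM}, and Bensaid et al.\ \cite{BDMS} characterize the criteria that are law invariant and time consistent, or consistent with all filtrations. Such arguments use exact identities. Equality of domains only implies that two criteria differ by a bounded amount, so these identities are lost, and so is the mean-variance expansion of \cite{HJXX}. Closer in spirit is the Kolmogorov--Nagumo theorem for function spaces, by which two iterated norms can be interchanged up to constants essentially only when both are $L^p$ norms with the same $p$ (see \cite{BBS}).

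Our contributions are the following. First, we answer the question. Take two criteria built, under equivalent probabilities, from Brownian motions of dimensions $d$ and $d'$ that generate the same $\sigma$-field. Suppose that their domains agree, or merely that they agree among the costs supported by one event of positive probability. Theorem \ref{thm-main} shows that
\begin{equation}
\begin{array}{ll}
\text{either} & \Gamma=\gamma\mathrm{I}_{d\times d}\ \text{ and }\ \Gamma'=\gamma\mathrm{I}_{d'\times d'}\ \text{ for some }\gamma>0,\\[2pt]
\text{or} & d=d'\ \text{ and }\ \Gamma'=O\Gamma O^{\tp}\ \text{ for some orthogonal matrix }O .
\end{array}
\label{dichotomy}
\end{equation}
All the pairs in \eqref{dichotomy} occur. Thus, as soon as two sensitivities differ, the domain counts all the sources, including those with equal sensitivities. In that case the filtrations are also time changes of each other on suitable events and time intervals. An example shows that this need not hold globally.

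Second, we show that this rigidity is invisible on finitely many scenarios. If two matrices share $\gamma_{\min}$ and $\gamma_{\max}$, then the restriction of one criterion to any finite partition is reproduced by the other, with an arbitrarily small error that is uniform over all costs (Theorem \ref{thm-finite}). For instance, $\mathrm{diag}\{1,2\}$ and $\mathrm{diag}\{1,1,2\}$ are indistinguishable in this sense, yet their domains are never equal.

Finally, exponentiating the domain gives a function space, which is $L^{\theta}$ when $\Gamma=\frac\theta2\mathrm I$. Two such spaces are isomorphic as vector lattices exactly when \eqref{dichotomy} holds (Theorem \ref{thm-lattice}).

The proof of the main theorem uses an entropy in which each piece of information is weighted according to the source that reveals it. The domain determines this entropy up to a bounded error. When independent uniform variables in a cyclic group are revealed one after another, the weighted entropy of their sum is that of the last one. Hence the domain controls the order in which information arrives. From this we deduce that, at matching times, each history of one filtration is compatible with only boundedly many histories of the other. Where their number is maximal, no further branching can occur, and stochastic calculus becomes available.

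Section 2 contains the preliminaries, the description of the domain and the weighted entropy. The identification problem is formulated and solved in Section 3. The application to function spaces is given in Section 4.

\section{The domain and the weighted entropy}

We begin with the notation. A \emph{model} consists of a complete probability space $(\Omega,\F,\PP)$, a standard $d$-dimensional Brownian motion $W$ on $[0,T]$ whose augmented filtration $\FF=\{\F_t\}$ satisfies $\F_T=\F$, and a constant symmetric positive definite $d\times d$ matrix $\Gamma$. Put
\[
p=2\gamma_{\min},\qquad q=2\gamma_{\max}.
\]
We write $\Z_m$ for the cyclic group of order $m$. Relations between events are understood up to null sets.

For bounded $\xi$, equation \eqref{bsde} has a unique solution with bounded $Y$ \cite{Kob}, and we set $\cE[\xi]=Y(0)$. The martingale $\int Z^{\tp}dW$ is in BMO, so the stochastic exponential of $2\int Z^{\tp}\Gamma\,dW$ defines a probability $\Q^\xi$ equivalent to $\PP$ \cite{Kaz}. We shall use the following comparison principle. Suppose that $\hat Y$ is bounded below, $\hat Y(T)\geq\xi$, and
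\begin{equation}
d\hat Y=-(\hat Z^{\tp}\Gamma\hat Z+k)\,dt+\hat Z^{\tp}dW,\qquad k\geq0. \label{super}
\end{equation}
Under $\Q^\xi$ the drift of $\hat Y-Y$ is $-(\hat Z-Z)^{\tp}\Gamma(\hat Z-Z)-k$. This process is thus a supermartingale, and $\hat Y\geq Y$. In particular $\cE$ is monotone. Clearly $\cE[\xi+a]=\cE[\xi]+a$ for constants $a$.

\begin{lemma}\label{lem-norm}
For positive $F$ with $\log F$ bounded, put $\cN(F)=\exp\{p\,\cE[\frac1p\log F]\}$. Then $\cN$ is monotone, positively homogeneous and subadditive, and
\begin{equation}
\E[F]\leq\cN(F)\leq\|F\|_{L^{q/p}},\qquad |\cN(F)-\cN(G)|\leq\|F-G\|_{L^{q/p}}. \label{norm-est}
\end{equation}
\end{lemma}

\begin{proof}
The first two properties are clear. By It\^o's formula, $e^{pY}$ is a supermartingale and $e^{qY}$ is a submartingale, which gives the first part of \eqref{norm-est}. More precisely, $U=e^{pY}$ and $V=pUZ$ satisfy
\[
dU=-\frac{V^{\tp}(\Gamma-\gamma_{\min}\mathrm I)V}{pU}\,dt+V^{\tp}dW .
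\]
The fraction is convex and positively homogeneous in $(U,V)$, hence subadditive. For two solutions, $\hat Y=\frac1p\log(U_1+U_2)$ therefore satisfies \eqref{super}, and comparison shows that $\cN$ is subadditive. The last estimate follows from $F\leq G+(|F-G|+\varepsilon)$ by letting $\varepsilon\downarrow0$.
\end{proof}

\begin{definition}
The domain $\Dom(\cE)$ is the set of random variables $\xi\geq0$ for which \eqref{bsde} has a solution with $\E[\sup_t|Y(t)|^2+\int_0^T|Z(t)|^2dt]<+\infty$.
\end{definition}

This is the class of solutions used for admissibility in \cite[Section 3.3]{HJXX}. The next lemma is obtained by the localization method of Briand and Hu \cite{BH}.

\begin{lemma}\label{lem-dom}
A random variable $\xi\geq0$ belongs to $\Dom(\cE)$ if and only if $a:=\sup_n\cE[\xi\wedge n]<+\infty$. In this case there is a minimal solution, and its initial value is $a$.
\end{lemma}

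\begin{proof}
Let $Y^n$ correspond to $\xi\wedge n$. A square integrable solution satisfies $Y(t)\geq\E[\xi|\F_t]\geq0$, so $Y\geq Y^n$ by comparison.

Conversely, let $a<+\infty$ and $Y=\sup_nY^n$. The supermartingales $e^{pY^n}$ increase with $n$, so $\PP(\sup_tY(t)>k)\leq e^{p(a-k)}$. For $k\geq a$ put $\tau_k=\inf_n\inf\{t:Y^n(t)>k\}\wedge T$. On $[0,\tau_k]$ all the $Y^n$ lie in $[0,k]$, and monotone stability \cite{Kob} shows that $Y$ satisfies the dynamics in \eqref{bsde} there. Almost surely $\tau_k=T$ for large $k$, so we obtain a solution on $[0,T]$. It is square integrable by the tail bound and by $\gamma_{\min}\E\int_0^{\tau_k}|Z|^2dt\leq a$. It is minimal by the first paragraph.
\end{proof}

Let $\Q\ll\PP$ have density process $D=1+\int\zeta^{\tp}dW$, and put $b=\zeta/D$. Here and below, a quotient is set to zero where its denominator vanishes. Note that $\zeta=0$ a.e.\ on $\{D=0\}$. Let $\FF^{\Q}$ be $\FF$ augmented by the $\Q$-null sets. Its stopping times and their $\sigma$-fields agree $\Q$-a.s.\ with those of $\FF$, and we pass between versions without comment. The process $W_{\Q}=W-\int b\,dt$ is a $\Q$-Brownian motion, and every $(\Q,\FF^\Q)$-martingale is a constant plus a stochastic integral with respect to it \cite[Theorem III.5.24]{JS}. Define the penalty
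\[
c(\Q)=\frac14\E_\Q\int_0^Tb^{\tp}\Gamma^{-1}b\,dt=\frac14\E\int_0^T\frac{\zeta^{\tp}\Gamma^{-1}\zeta}{D}\,dt .
\]
The following duality is known (see \cite{DPR}). We recall the proof, since we need it for measures that are not equivalent to $\PP$.

\begin{lemma}\label{lem-dual}
For every $\Q\ll\PP$ we have $c(\Q)=\sup\{\E_\Q[\xi]-\cE[\xi]:\xi\text{ bounded}\}$. This number is finite if $d\Q/d\PP$ is bounded.
\end{lemma}

\begin{proof}
The process $Y-\frac14\int b^{\tp}\Gamma^{-1}b\,dt$ is a local $\Q$-supermartingale, and a local martingale when $\Q=\Q^\xi$. As $Y$ is bounded, localization gives $\cE[\xi]=\max_\Q\{\E_\Q[\xi]-c(\Q)\}$. The second expression for $c$ is convex in the density. It is lower semicontinuous in $L^1$ by Fatou's lemma, because $L^1$-convergence of densities implies convergence of $(D,\zeta)$ in $dt\otimes d\PP$-measure. The Fenchel--Moreau theorem yields the formula. Finally, \eqref{norm-est} and Jensen's inequality give $\E_\Q[\xi]-\cE[\xi]\leq\frac1p\log\|d\Q/d\PP\|_\infty$.
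\end{proof}

We now introduce the weighted entropy. Fix $\Q\ll\PP$. For an event $G$ write $\pi_G(t)=\Q(G|\F_t)$ and $d\pi_G=\kappa_G^{\tp}dW_\Q$. For stopping times $\sigma\leq\tau$ and a matrix $M\geq0$, set
\[
\Lambda_{\sigma,\tau}(G;M)=\frac12\E_\Q\int_\sigma^\tau\frac{\kappa_G^{\tp}M\kappa_G}{\pi_G}\,dt .
\]
If $\Q(G_n\triangle G)\to0$, then $(\pi_{G_n},\kappa_{G_n})\to(\pi_G,\kappa_G)$ in $L^2(dt\otimes d\Q)$. Fatou's lemma gives
\begin{equation}
\Lambda_{\sigma,\tau}(G;M)\leq\liminf_n\Lambda_{\sigma,\tau}(G_n;M). \label{lsc}
\end{equation}
Applying It\^o's formula to $(\pi_G+\varepsilon)\log(\pi_G+\varepsilon)$ and letting $\varepsilon\downarrow0$, we also get
\begin{equation}
\Lambda_{\sigma,T}(G;\mathrm I)=-\E_\Q[\one_G\log\pi_G(\sigma)]. \label{ito-ent}
\end{equation}

\begin{definition}
For a random variable $R$ with finitely many values, put
\[
S_{\sigma,\tau}(R)=\sum_x\Lambda_{\sigma,\tau}\big(\{R=x\};(2\Gamma)^{-1}\big).
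\]
We call $S(R)=S_{0,T}(R)$ the weighted entropy of $R$ under $\Q$.
\end{definition}

Let $H(R)$ and $H(R|\F_\tau)$ denote the Shannon entropy and the averaged conditional entropy under $\Q$. When $2\Gamma=\mathrm I$ we have $S=H$ by \eqref{ito-ent}, which is the classical entropy formula of initial enlargement \cite{Yor,AIS}.

For $\theta\in\{p,q\}$, choose a unit vector $e$ with $2\Gamma e=\theta e$. A \emph{$\theta$-coin on $[r,r']$} is a function of $e^{\tp}(W_\Q(r')-W_\Q(r))$ that is uniformly distributed on some $\Z_m$ under $\Q$.

\begin{lemma}\label{lem-ent}
The weighted entropy has the following properties.
\begin{enumerate}
\item[(i)] If $c(\Q)<+\infty$, then $S(R)=\sum_x\Q(R=x)\,c(\Q(\cdot|R=x))-c(\Q)$.
\item[(ii)] $S_{\sigma,\tau}(R)$ lies between $\frac1q$ and $\frac1p$ times $H(R|\F_\sigma)-H(R|\F_\tau)$.
\item[(iii)] If $R,V$ are $\Z_m$-valued and $V$ is $\F_\tau$-measurable, then
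\[
|S(R+V)-S(R)|\leq\tfrac1p\big(\log m-H(R|\F_\tau)\big).
\]
\item[(iv)] If $C$ is a $\Z_m$-valued $\theta$-coin on $[r,r']$ and $V$ is $\Z_m$-valued and $\F_r$-measurable, then $V+C$ is uniform and $S(V+C)=\frac1\theta\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi_x,\kappa_x$ for the processes attached to $\{R=x\}$. Under $\Q(\cdot|R=x)$ the drift of $W$ is $b+\kappa_x/\pi_x$. The $x$th term in (i) is therefore
\[
\frac14\E_\Q\int_0^T\pi_x\,(b+\kappa_x/\pi_x)^{\tp}\Gamma^{-1}(b+\kappa_x/\pi_x)\,dt .
\]
Summing and using $\sum_x\pi_x=1$ and $\sum_x\kappa_x=0$, we obtain (i). Property (ii) follows from \eqref{ito-ent}.

After time $\tau$, adding $V$ only permutes the pairs $(\pi_x,\kappa_x)$. Hence $S_{\tau,T}(R+V)=S_{\tau,T}(R)$ and $H(R+V|\F_\tau)=H(R|\F_\tau)$. By (ii), both contributions from $[0,\tau]$ lie between $0$ and the bound in (iii), which proves (iii).

In (iv), the conditional law of $V+C$ is uniform up to time $r$ and constant after $r'$. In between it is a function of $t$, $V$ and $e^{\tp}(W_\Q(t)-W_\Q(r))$. So all the $\kappa_x$ are multiples of $e$, and $S(V+C)=H(V+C)/\theta$.
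\end{proof}

\section{Identification from the domain}

\subsection{Problem formulation}

Consider two models $(\PP,W,\Gamma)$ and $(\PP',W',\Gamma')$ on the same $(\Omega,\F)$, so that $\F_T=\F=\F'_{T'}$. Objects of the second model carry a prime. No relation between $\FF$ and $\FF'$ is imposed before the terminal times.

\begin{assumption}\label{ass}
The probabilities $\PP$ and $\PP'$ are equivalent. There is a non-null event $A_0$ such that every $\xi\geq0$ vanishing outside $A_0$ belongs to $\Dom(\cE)$ if and only if it belongs to $\Dom(\cE')$.
\end{assumption}

By a \emph{test measure} we mean a probability carried by $A_0$ with a bounded density with respect to $\PP$ or $\PP'$. The following lemma is the only place where the domains are used.

\begin{lemma}\label{lem-K}
Let Assumption \ref{ass} hold. There is $K>0$ such that
\begin{equation}
|S(R)-S'(R)|\leq K \label{K}
\end{equation}
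for every test measure and every $R$ with finitely many values. Moreover, $p=p'$ and $q=q'$.
\end{lemma}

\begin{proof}
We first show that $\cE'-\cE$ is bounded on the set $\mathcal B$ of bounded $\xi\geq0$ vanishing outside $A_0$. By symmetry it suffices to bound it from above. Suppose that $\xi_n\in\mathcal B$ and $\cE'[\xi_n]-\cE[\xi_n]\geq n^2$. Put
\[
F=\sum_{n\geq1}2^{-n}e^{p(\xi_n-\cE[\xi_n])},\qquad \xi=\frac1p\log(F\vee1).
\]
By \eqref{norm-est}, $\E[F]\leq1$, so $\xi$ is finite. Outside $A_0$ we have $F\leq1$ and $\xi=0$. Each partial sum $F_n$ satisfies $\cN(1+F_n)\leq2$. The continuity in \eqref{norm-est} then gives $\cE[\xi\wedge k]\leq\frac1p\log2$ for all $k$. On the other hand, $\xi\geq\xi_n-\cE[\xi_n]-\frac np\log2$ for all $n$, so $\sup_k\cE'[\xi\wedge k]=+\infty$. By Lemma \ref{lem-dom} this contradicts Assumption \ref{ass}.

Thus $|\cE-\cE'|\leq K/2$ on $\mathcal B$ for some $K>0$. If $\Q$ is carried by $A_0$, the supremum in Lemma \ref{lem-dual} may be restricted to $\mathcal B$: add a constant to make $\xi$ nonnegative, then multiply by $\one_{A_0}$. For test measures, $c(\Q)$ and $c'(\Q)$ are consequently finite and differ by at most $K/2$. Lemma \ref{lem-ent}(i) now gives \eqref{K}.

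Apply \eqref{K} to a $\Z_m$-valued $\theta$-coin and let $m\to\infty$. By Lemma \ref{lem-ent}(ii) and (iv), $p'\leq\theta\leq q'$ for $\theta=p,q$. The last assertion follows by symmetry.
\end{proof}

\subsection{Comparison of the two filtrations}

Throughout this subsection, Assumption \ref{ass} holds and $p<q$. By Lemma \ref{lem-K}, every statement remains true with the two models exchanged. We put
\[
\delta=\frac1p-\frac1q,\qquad N=e^{4K/\delta}.
\]
For $0<s<T$, let $X_s$ be the path of $W$ on $[0,s]$. For a path $x\in C([0,s];\R^d)$, let $\iota_n(x)$ record its values at the times $is/n$, $0\leq i<n$, with each coordinate truncated at $\pm n$ and rounded down to a multiple of $1/n$. The map $\iota_n$ has finitely many values, and two different paths have different images for all large $n$.

Define
\[
\rho(s)=\operatorname*{ess\,inf}_{(u,\eta)}\big(u\,\one_{\{X_s=\eta\}}+T'\,\one_{\{X_s\neq\eta\}}\big),
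\]
where $u\in[0,T']$ and $\eta$ is an $\F'_u$-measurable random path. This is the time from which an observer of $\FF'$ has a chance of guessing $X_s$ exactly. It is not a priori a stopping time. Clearly $\rho(s)\leq\rho(t)$ a.s.\ for $s\leq t$. We record three further properties.
\begin{enumerate}
\item[(R1)] Countably many pairs $(u_k,\eta_k)$ realize the essential infimum. For $u\leq T'$, the event $\{\rho(s)<u\}$ is thus the union of the events $\{X_s=\eta_k\}$ with $u_k<u$, and it belongs to $\F_s\vee\F'_u$.
\item[(R2)] If $\tau$ is an $\FF'$-stopping time and $\eta$ is $\F'_\tau$-measurable, then $\rho(s)\leq\tau$ on $\{X_s=\eta\}$. To see this, use the pairs $(u,\eta\one_{\{\tau\leq u\}})$ with rational $u$.
\item[(R3)] If $\tau$ is an $\FF'$-stopping time and $\Q\ll\PP$ is carried by $\{\tau<\rho(s)\}$, then
\[
\sum_i\Q(\iota_n(X_s)=i\,|\,\F'_\tau)^2\longrightarrow0,\qquad\Q\text{-a.s.}
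\]
\end{enumerate}
For (R3), let $\mu$ be the regular conditional law of $X_s$ given $\F'_\tau$ under $\Q$. It has no atoms, since a measurable choice $\eta$ of an atom would give $\Q(X_s=\eta)>0$, contrary to (R2). The sum equals $(\mu\otimes\mu)\{\iota_n(x)=\iota_n(y)\}$, which tends to $(\mu\otimes\mu)\{x=y\}=0$.

The first lemma says that, given $\F_s$, what the second observer learns strictly before $\rho(s)$ has at most $N$ possible outcomes. Its proof uses the random hashing argument of \cite{ILL}.

\begin{lemma}\label{lem-cross}
Let $0<s<T$, let $\tau$ be an $\FF'$-stopping time, and let $B_1,\dots,B_m\in\F'_\tau$ be disjoint. Put $G_j=A_0\cap B_j\cap\{\tau<\rho(s)\}$. If $\bigcap_{j}\{\PP(G_j|\F_s)>0\}$ is non-null, then $m\leq N$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ such that $G=\bigcap_j\{\PP(G_j|\F_s)\geq\varepsilon\}$ is non-null, and define a test measure by
\[
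\frac{d\Q}{d\PP}=\frac{\one_G}{m\PP(G)}\sum_{j=1}^m\frac{\one_{G_j}}{\PP(G_j|\F_s)} .
\]
Let $J=\sum_jj\one_{B_j}$, taken modulo $m$. It is $\F'_\tau$-measurable, and under $\Q$ it is uniform and independent of $\F_s$.

Fix $\theta\in\{p,q\}$, a time $t\in(s,T)$ and a $\Z_m$-valued $\theta$-coin $C$ on $[s,t]$. For a map $f$ from the range of $\iota_n$ to $\Z_m$, put $R=f(\iota_n(X_s))+C$. Then
\[
\Q(R=x|\F'_\tau)=\sum_iw_{i,x-f(i)},\qquad w_{i,y}=\Q(\iota_n(X_s)=i,\ C=y\,|\,\F'_\tau).
\]
Choose the values $f(i)$ independently and uniformly. For fixed $\omega$ the summands are then independent, and their means add up to $1/m$. So the average over $f$ of $\sum_x(\Q(R=x|\F'_\tau)-1/m)^2$ is at most
\[
\sum_{i,y}w_{i,y}^2\leq\sum_i\Q(\iota_n(X_s)=i\,|\,\F'_\tau)^2 .
\]
By (R3) and dominated convergence, there are deterministic maps $f_n$ for which the corresponding variables satisfy $H(R_n|\F'_\tau)\to\log m$.

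Lemma \ref{lem-ent}(iii) in the second model gives $S'(R_n+J)-S'(R_n)\to0$. In the first model $R_n$ is $\F_t$-measurable, so Lemma \ref{lem-ent}(iii) and (iv) give
\[
|S(J+R_n)-S(J)|\leq\tfrac1p\big(\log m-H(J|\F_t)\big),\qquad S(R_n)=\tfrac1\theta\log m .
\]
Apply \eqref{K} to $R_n$ and to $R_n+J$. Let $n\to\infty$, and then $t\downarrow s$, so that $H(J|\F_t)\to\log m$. We obtain $|S(J)-\frac1\theta\log m|\leq2K$. Since $S(J)$ does not depend on $\theta$, it follows that $\delta\log m\leq4K$.
\end{proof}

The second lemma says that at time $\rho(s)$ the second observer knows $\F_s$ up to a bounded amount of entropy.

\begin{lemma}\label{lem-mass}
Let $\Q$ be a test measure, let $0<s<T$, and let $J$ be $\F_s$-measurable with finitely many values. Let $\pi'_j$ be the continuous version of $u\mapsto\Q(J=j|\F'_u)$. Then
\[
-\E_\Q\big[\log\pi'_J(\rho(s))\big]\leq\tfrac12\log N .
\]
\end{lemma}

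\begin{proof}
Take $u_1\leq\dots\leq u_l$ and $\F'_{u_k}$-measurable paths $\eta_k$. For a Borel map $\varphi$ on the path space, put
\[
G_k(\varphi)=\{\varphi(X_s)=\varphi(\eta_k)\}\setminus\bigcup_{i<k}\{\varphi(X_s)=\varphi(\eta_i)\},
\]
and write $G_k$ when $\varphi$ is the identity. We first prove
\begin{equation}
-\sum_{k=1}^l\E_\Q\big[\one_{G_k}\log\Q(G_k|\F'_{u_k})\big]\leq\frac{2K}\delta=\frac12\log N. \label{mass}
\end{equation}
Let $M_p=\frac1p\mathrm I-(2\Gamma')^{-1}$ and $M_q=(2\Gamma')^{-1}-\frac1q\mathrm I$. These matrices are nonnegative, and their sum is $\delta\mathrm I$.

Fix $\theta\in\{p,q\}$. Write a $\Z_n$-valued $\theta$-coin on $[s-s/n,s]$ as $\psi_n(X_s)$ with $\psi_n$ Borel, and let $\varphi_n=f_n\circ\iota_n+\psi_n$, where $f_n$ is $\Z_n$-valued. If $f_n$ is chosen uniformly at random, two paths separated by $\iota_n$ have the same image under $\varphi_n$ with probability $1/n$. We can therefore fix deterministic maps $f_n$ such that
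\[
\sum_k\Q\big(\varphi_n(X_s)=\varphi_n(\eta_k),\ X_s\neq\eta_k\big)\longrightarrow0 .
\]
Then $\Q(G_k(\varphi_n)\triangle G_k)\to0$ for each $k$.

The variable $R_n=\varphi_n(X_s)$ satisfies $S(R_n)=H(R_n)/\theta$ by Lemma \ref{lem-ent}(iv). Hence
\[
\sum_x\Lambda'_{0,T'}(\{R_n=x\};M_\theta)=|S'(R_n)-S(R_n)|\leq K .
\]
The value $\varphi_n(\eta_k)$ is known at time $u_k$. If it has occurred for some $i<k$, the conditional probability of $G_k(\varphi_n)$ vanishes after $u_k$. Otherwise that probability equals $\Q(R_n=x|\F'_u)$ with $x=\varphi_n(\eta_k)$. The integrands attached to the events $G_k(\varphi_n)$ thus form part of the sum of the integrands attached to $R_n$, and so $\sum_k\Lambda'_{u_k,T'}(G_k(\varphi_n);M_\theta)\leq K$. By \eqref{lsc} the same bound holds for the events $G_k$. Adding the bounds for $\theta=p$ and $\theta=q$ and using \eqref{ito-ent}, we get \eqref{mass}.

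Now take the first $l-1$ pairs from (R1), order them by time, and append the pair $(T',X_s)$. The events $G_k$ form a partition, and $L_l=\sum_ku_k\one_{G_k}$ decreases to $\rho(s)$ as $l\to\infty$. Write $J=\psi(X_s)$. On $G_k$ we have
\[
\pi'_J(L_l)=\Q(J=\psi(\eta_k)\,|\,\F'_{u_k})\geq\Q(G_k|\F'_{u_k}).
\]
Thus $-\E_\Q[\log\pi'_J(L_l)]\leq\frac12\log N$, and Fatou's lemma finishes the proof.
\end{proof}

Together, the two lemmas show that $\rho$ is a clock.

\begin{lemma}\label{lem-clock}
On $A_0$, the process $\rho$ has a version that extends to an increasing homeomorphism from $[0,T]$ onto $[0,T']$, and the inverse of this homeomorphism is a version of $\rho'$.
\end{lemma}

\begin{proof}
We first prove strict monotonicity. Let $0<s<t<T$, and suppose that $A=A_0\cap\{\rho(s)=\rho(t)\}$ is non-null. Put $\Q=\PP(\cdot|A)$ and take an integer $m>16N^2$. Let $J$ be a $\Z_m$-valued $p$-coin on $[s,t]$, so that $J$ is $\Q$-independent of $\F_s$. Lemma \ref{lem-mass} at time $t$ and Markov's inequality give
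\[
\Q\big(\pi'_J(\rho(s))>1/N\big)\geq\tfrac12 .
\]
Let $\tau_j$ be the first time at which $\pi'_j$ reaches $1/N$, with $\tau_j=+\infty$ if it never does. Since $\pi'_j$ is continuous and starts from $1/m$, we have $\tau_J<\rho(s)$ on the event above. By the maximal inequality, $\Q(\tau_j<+\infty)\leq N/m$. The number of finite $\tau_j$ therefore exceeds $4N$ with probability at most $\frac14$.

List the elements of $\Z_m$ as $J_1,J_2,\dots$ in increasing order of $\tau_j$, breaking ties by a fixed order. Then $\sigma_i=\tau_{J_i}\wedge T'$ is an $\FF'$-stopping time, $J_i$ is $\F'_{\sigma_i}$-measurable, and
\[
\frac14\leq\sum_{i\leq4N}\Q\big(J=J_i,\ \sigma_i<\rho(s)\big).
\]
On $A_0\cap\{\sigma_i<\rho(s)\}$, the value $J_i$ belongs to the $\F_s$-measurable random set
\[
\big\{j:\PP(A_0\cap\{J_i=j,\ \sigma_i<\rho(s)\}\,|\,\F_s)>0\big\},
\]
which has at most $N$ elements by Lemma \ref{lem-cross}. Each term of the sum is thus at most $N/m$. This gives $\frac14\leq4N^2/m$, a contradiction. So $\rho(s)<\rho(t)$ on $A_0$, and the same holds for $\rho'$.

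Next we show that, for $0<s<T$ and $0<u<T'$, the events
\begin{equation}
\{\rho(s)<u,\ \rho'(u)<s\}\qquad\text{and}\qquad A_0\cap\{u<\rho(s),\ s<\rho'(u)\} \label{two-null}
\end{equation}
are null. By (R1), the first is covered by countably many events on which $X_s$ is a function of $X'_u$ and $X'_u$ is a function of the path of $W$ up to some time $r<s$. Such an event is null, because the law of $W(s)$ given $\F_r$ has no atoms. If the second event were non-null, let $\Q$ be $\PP$ conditioned on it. By (R3) with the models exchanged, $\sum_i\Q(\iota_n(X'_u)=i|\F_s)^2\to0$. But Lemma \ref{lem-cross} with $\tau=u$ shows that at most $N$ terms are nonzero, so the sum is at least $1/N$.

Fix $\omega\in A_0$ at which these conclusions hold for all rational times. For rational $u_1<u_2$ in $(0,T')$, choose a rational $s$ strictly between $\rho'(u_1)$ and $\rho'(u_2)$. Then $u_1\leq\rho(s)\leq u_2$ by \eqref{two-null}. On the rationals, $\rho$ is thus strictly increasing with dense range, and it extends to a homeomorphism. By \eqref{two-null}, the inverse agrees with $\rho'$ on the rationals. By monotonicity the extensions are versions at every fixed time.
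\end{proof}

We use these versions from now on. The next step considers a situation in which the number of outcomes in Lemma \ref{lem-cross} is as large as possible.

\begin{lemma}\label{lem-local}
Let $A\subset A_0$ be non-null and let $\mathcal I\subset(0,T)$ be a nonempty open interval. There are a non-null $A_1\subset A$ and a nonempty open interval $\mathcal I_1\subset\mathcal I$ with the following property. For all $s\in\mathcal I_1$, $u\in[0,T']$ and $B\in\F'_u$, the event $B\cap\{u<\rho(s)\}$ coincides on $A_1$ with an event of $\F_s$.
\end{lemma}

\begin{proof}
Consider all choices of $s_0\in\mathcal I$, an $\FF'$-stopping time $\tau$, and disjoint $B_1,\dots,B_m\in\F'_\tau$ such that
\[
\bigcap_j\{\PP(G_j|\F_{s_0})>0\}\ \text{ is non-null},\qquad\text{where }G_j=A\cap B_j\cap\{\tau<\rho(s_0)\}.
\]
The choice $\tau=0$, $B_1=\Omega$ is allowed, and $m\leq N$ always holds. Fix a choice with $m$ maximal. The displayed event meets $G_1$ in a non-null set, and the martingales $\PP(G_j|\F_s)$ are continuous. Hence, for some $s_1>s_0$ in $\mathcal I$, the event
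\[
A_1=G_1\cap\{\PP(G_j|\F_s)>0\text{ for all }j\text{ and all }s\in[s_0,s_1]\}
\]
is non-null. Put $\mathcal I_1=(s_0,s_1)$.

Let $s\in\mathcal I_1$, $B\in\F'_u$ and $E=A_1\cap\{u<\rho(s)\}$. Let $\tilde\tau$ be $\tau\vee u$ on $B_1$ and $\tau$ elsewhere. It is a stopping time, and the $m+1$ disjoint events $B_1\cap B$, $B_1\setminus B$, $B_2,\dots,B_m$ belong to $\F'_{\tilde\tau}$. We have $\tilde\tau<\rho(s)$ on $E$ and on $G_2,\dots,G_m$. Moreover, all the $\PP(G_j|\F_s)$ are positive on $\{\PP(E|\F_s)>0\}$. The maximality of $m$ therefore forces
\[
\PP(E\cap B|\F_s)\,\PP(E\setminus B|\F_s)=0 .
\]
So $B$ coincides on $E$ with $\{\PP(E\cap B|\F_s)>0\}$. Consequently,
\begin{equation}
\text{every event of }\F_s\vee\F'_u\text{ coincides on }A_1\cap\{u<\rho(s)\}\text{ with an event of }\F_s. \label{trace}
\end{equation}

It remains to show that, under $\Q=\PP(\cdot|A_1)$, the law of $\rho(s)$ given $\F_s$ is a point mass. If not, then for some rational $u$ the event $\{\rho(s)<u\}\cap\{\Q(\rho(s)>u|\F_s)>0\}$ has positive $\Q$-probability. Since $\rho$ is strictly increasing and martingales are continuous, there are rationals $t\in(s,s_1)$ and $v<u$ such that
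\[
G=\{\rho(s)<v<\rho(t)\}\cap\{\Q(\rho(s)>u|\F_t)>0\}
\]
has positive $\Q$-probability. By (R1) and \eqref{trace}, some $B\in\F_t$ coincides $\Q$-a.s.\ with $\{\rho(s)<v\}$ on $\{v<\rho(t)\}$. Up to $\Q$-null sets, $B$ contains $G$ and is disjoint from $\{\rho(s)>u\}$. Then $\Q(\rho(s)>u|\F_t)=0$ on $B$, which contradicts the definition of $G$.
\end{proof}

\subsection{Recovery of the risk sensitivities}

We are ready for the main result.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\Gamma=\gamma\mathrm I_{d\times d}$, then $\Gamma'=\gamma\mathrm I_{d'\times d'}$.
\item[(ii)] If $\Gamma$ is not scalar, then $d=d'$ and $\Gamma'$ is orthogonally similar to $\Gamma$. More precisely, given a non-null subset of $A_0$ and a nonempty open subinterval of $(0,T)$, they contain a non-null event $A$ and an interval $[s_0,s_1]$, $s_0<s_1$, with the following properties under $\Q=\PP(\cdot|A)$. On $[s_0,s_1]$, the process $\rho$ is an absolutely continuous family of $\FF'^{\Q}$-stopping times, and
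\begin{equation}
\F^\Q_s=\F'^{\Q}_{\rho(s)},\qquad dW'_\Q(\rho(s))=\sqrt{\dot\rho(s)}\;O(s)\,dW_\Q(s),\qquad O(s)\Gamma O^{\tp}(s)=\Gamma' \ \text{ a.e.} \label{structure}
\end{equation}
for a predictable process $O$ of orthogonal matrices.
\end{enumerate}
Conversely, given a model and a matrix $\Gamma'$ satisfying \eqref{dichotomy}, there is a model with matrix $\Gamma'$ on the same probability space that has the same domain.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem-K}. We prove (ii) in three steps.

\emph{Step 1: the filtrations.} Apply Lemma \ref{lem-local} to the given event and interval to get $A_1$ and $\mathcal I_1$. On a non-null subset of $A_1$, the random interval $\rho(\mathcal I_1)$ contains a fixed open interval. Apply the lemma to this subset and this interval, with the models exchanged, to get $A_2$ and $(u_0,u_1)$. Finally, choose a non-null $A\subset A_2$ and $s_0<s_1$ such that $\rho([s_0,s_1])\subset(u_0,u_1)$ on $A$. Then $[s_0,s_1]\subset\mathcal I_1$.

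Let $s\in[s_0,s_1]$ and $B\in\F_s$. For $u\in(u_0,u_1)$ we have, $\Q$-a.s.,
\[
B\cap\{\rho(s)<u\}=B\cap\{s<\rho'(u)\}\in\F'^{\Q}_u .
\]
Since $u_0<\rho(s)<u_1$, the event on the left is in $\F'^{\Q}_u$ for every $u$. So $\rho(s)$ is a stopping time and $\F^\Q_s\subset\F'^{\Q}_{\rho(s)}$. Conversely, let $B\in\F'^{\Q}_{\rho(s)}$ and let $t>s$ be in $\mathcal I_1$. Then $B$ is the union over rational $u$ of the events $B\cap\{\rho(s)<u\}\cap\{u<\rho(t)\}$, and these belong to $\F^\Q_t$. Letting $t\downarrow s$ gives the first identity in \eqref{structure}.

\emph{Step 2: the dimensions.} We use the argument behind the invariance of the multiplicity of a filtration \cite{DV}. On $[s_0,s_1]$, the process $M(s)=W'_\Q(\rho(s))$ is a continuous square integrable $\FF^\Q$-martingale with $d\langle M\rangle=\mathrm I_{d'\times d'}\,d\rho$. Write $dM=\Sigma\,dW_\Q$. Comparing brackets, we see that $\rho$ is absolutely continuous and
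\[
\Sigma\Sigma^{\tp}=\dot\rho\,\mathrm I_{d'\times d'} .
\]
By Step 1, $W_\Q(s)=\E_\Q[W_\Q(s_1)|\F'^{\Q}_{\rho(s)}]$. Representing $W_\Q(s_1)$ in the second model and changing time in the stochastic integral, we find a process $\Phi$ with $dW_\Q=\Phi\,dM$. Hence $\Phi\Sigma=\mathrm I_{d\times d}$ a.e. So $\Sigma$ has rank $d$. In particular $\dot\rho>0$, and then $\Sigma$ also has rank $d'$. Thus $d=d'$ and $O=\Sigma/\sqrt{\dot\rho}$ is orthogonal.

\emph{Step 3: the matrices.} Put $\Delta=O^{\tp}(2\Gamma')^{-1}O-(2\Gamma)^{-1}$, a bounded predictable process. For any event $G$ we have $\pi_G(s)=\pi'_G(\rho(s))$, so $\kappa_G(s)=\Sigma^{\tp}(s)\kappa'_G(\rho(s))$. For $s_0\leq r<t\leq s_1$, a change of variable gives
\begin{equation}
S'_{\rho(r),\rho(t)}(R)-S_{r,t}(R)=\frac12\E_\Q\int_r^t\sum_x\frac{\kappa_x^{\tp}\Delta\kappa_x}{\pi_x}\,ds, \label{diff}
\end{equation}
where $\pi_x,\kappa_x$ are attached to $\{R=x\}$.

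Fix $B\in\F_r$ and a unit vector $e$. Divide $[r,t]$ into $n$ intervals $[t_{i-1},t_i]$ of length $h$. Let $\varepsilon_i$ be the sign of the increment of $e^{\tp}W_\Q$ over the $i$th interval, and let $R=\one_B\,(\varepsilon_1,\dots,\varepsilon_n)$. Then $H(R)-H(R|\F_r)\leq\log2$ and $H(R|\F_t)=0$. By Step 1, Lemma \ref{lem-ent}(ii) and \eqref{K}, the left side of \eqref{diff} is at most $K+\frac1p\log2$ in absolute value, for every $n$.

During the $i$th interval only the conditional law of $\varepsilon_i$ changes. By Brownian scaling, on this interval
\[
\sum_x\frac{\kappa_x\kappa_x^{\tp}}{\pi_x}=\frac{\one_B\,w_n(s)}h\,ee^{\tp},\qquad
w_n(s)=w\Big(\frac{s-t_{i-1}}h,\ \frac{e^{\tp}(W_\Q(s)-W_\Q(t_{i-1}))}{\sqrt h}\Big),
\]
where $w\geq0$ is a fixed function. The averages of $w_n$ over the $n$ intervals are independent. Their common law does not depend on $n$ and has mean $2\log2$ by \eqref{ito-ent}. The law of large numbers gives $\int_r^sw_n\to2(s-r)\log2$ in $L^1(\Q)$ for each $s$. Furthermore, the law of $w_n$ under $ds\otimes d\Q$ does not depend on $n$, so the sequence is uniformly integrable. It follows that $w_n\to2\log2$ weakly in $L^1(ds\otimes d\Q)$.

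Multiplying \eqref{diff} by $h$ and letting $n\to\infty$, we obtain
\[
\E_\Q\Big[\one_B\int_r^te^{\tp}\Delta(s)e\,ds\Big]=0 .
\]
As $r,t,B,e$ are arbitrary and $\Delta$ is predictable and symmetric, $\Delta=0$ a.e. This proves (ii).

For the converse, if $\Gamma'=O\Gamma O^{\tp}$, take $W'=OW$. If both matrices are scalar with eigenvalue $\gamma$, choose a unitary map from $L^2([0,T];\R^{d'})$ onto the space of Wiener integrals of $W$. It defines a $d'$-dimensional Brownian motion that generates $\F$. Both domains are then given by \eqref{intro-exp} with $\theta=2\gamma$.
\end{proof}

The restriction to an event in \eqref{structure} cannot be dropped, even when the whole domains agree.

\begin{example}
Let $A=\{|W_1(T)|>1\}$. Put $W'=-W$ on $A$ and $W'=W$ outside $A$, and keep $\PP$ and $\Gamma$. Then $W'$ is a Brownian motion generating $\F$. The criterion is invariant under $W\mapsto-W$, so $\cE$ and $\cE'$ agree on bounded costs supported by $A$, and on those supported by its complement. By Lemmas \ref{lem-norm} and \ref{lem-dom}, a cost $\xi$ belongs to a domain exactly when $\xi\one_A$ and $\xi\one_{A^c}$ do. Hence $\Dom(\cE)=\Dom(\cE')$.

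However, for $0<t<T$ there is no $\FF$-stopping time $\tau$ with $\F'_t=\F_\tau$. Otherwise $A=\{W'(t)\neq W(t)\}$ would belong to $\F_{t\vee\tau}$. Since $0<\PP(A|\F_s)<1$ for all $s<T$, this would force $\tau=T$, whereas $A\notin\F'_t$.
\end{example}

\subsection{Costs with finitely many values}

The extreme eigenvalues were recovered in Lemma \ref{lem-K} by a short argument with finite partitions. We now show that no further invariant can be read off from the restrictions of the criterion to individual finite partitions.

\begin{theorem}\label{thm-finite}
Consider two models, possibly on different spaces, with $\gamma_{\min}=\gamma'_{\min}$ and $\gamma_{\max}=\gamma'_{\max}$. For every partition $A_1,\dots,A_k$ of $\Omega$ into non-null events and every $\varepsilon>0$, there is a partition $A'_1,\dots,A'_k$ of $\Omega'$ such that $\PP'(A'_j)=\PP(A_j)$ for all $j$ and
\[
\sup_{x\in\R^k}\Big|\,\cE\Big[\sum_jx_j\one_{A_j}\Big]-\cE'\Big[\sum_jx_j\one_{A'_j}\Big]\Big|\leq\varepsilon .
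\]
\end{theorem}

\begin{proof}
By scaling and rotation, assume that $T=T'=1$ and $\Gamma=\mathrm{diag}\{\gamma_1,\dots,\gamma_d\}$. Choose unit vectors $e_i\in\R^{d'}$ with $e_i^{\tp}\Gamma'e_i=\gamma_i$. Divide $[0,1]$ into $2^n$ equal blocks, and each block into $d$ equal slots. Define a $d$-dimensional Brownian motion $B^n$ on $\Omega'$ as follows. On each block, the increments of $B^n_i$ are those of $\sqrt d\,e_i^{\tp}W'$ on the $i$th slot, with time stretched by the factor $d$. For $\xi=\Phi(W)$ put $\xi^{(n)}=\Phi(B^n)$. This operation preserves joint laws. We claim that
\begin{equation}
\cE'[\xi^{(n)}]\longrightarrow\cE[\xi]\qquad\text{for bounded }\xi. \label{conv}
\end{equation}

Let $(Y,Z)$ solve \eqref{bsde} and let $0<\alpha<1$. Choose a bounded adapted $\hat Z$, constant on the intervals of a dyadic partition, such that
\[
\hat Y=\cE[\xi]-\int_0^\cdot\hat Z^{\tp}\Gamma\hat Z\,dt+\int_0^\cdot\hat Z^{\tp}dW
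\]
satisfies $\PP(\sup_t|\hat Y(t)-Y(t)|>\alpha)<\alpha$. For large $n$, let $Z'$ equal $\sqrt d\,\hat Z_i^{(n)}e_i$ on the $i$th slot of each block. This process is $\FF'$-adapted. Define $Y'$ like $\hat Y$, with the same initial value and with $(Z',\Gamma',W')$ in place of $(\hat Z,\Gamma,W)$.

By the choice of the $e_i$, we have $Y'(t)=\hat Y(t)^{(n)}$ at the endpoints of all blocks. Since $Z'$ is bounded uniformly in $n$, the largest oscillation of $Y'$ within a block tends to zero in probability. Stop $Y'$ when $|Y'|$ reaches $\|\xi\|_\infty+2$, and call the terminal value $\eta_n$. Then $\cE'[\eta_n]=\cE[\xi]$, and $\PP'(|\eta_n-\xi^{(n)}|>\alpha)<2\alpha$ for large $n$. As $\alpha$ is arbitrary, \eqref{norm-est} yields \eqref{conv}.

By Lemma \ref{lem-norm}, the functions $a\mapsto\cN'(\sum_ja_j\one_{A_j}^{(n)})$ on $(0,\infty)^k$ are $1$-Lipschitz for the maximum norm. By \eqref{conv} they converge pointwise to $\cN(\sum_ja_j\one_{A_j})$. The convergence is therefore uniform on $\{\max_ja_j=1\}$, where all these functions are at least $\min_j\PP(A_j)$. By homogeneity, their ratios to the limit tend to $1$ uniformly on $(0,\infty)^k$. Put $a_j=e^{px_j}$, take logarithms, and define $A'_j$ by $\one_{A'_j}=\one_{A_j}^{(n)}$ with $n$ large.
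\end{proof}

\section{An application to Lebesgue spaces with a matrix exponent}

For a model with matrix $\Gamma$, define
\[
L^{2\Gamma}=\{F:\ \log(|F|\vee1)\in\Dom(\cE)\}.
\]
By Lemmas \ref{lem-norm} and \ref{lem-dom}, this is a vector space, it contains $G$ whenever it contains $F$ and $|G|\leq|F|$, and
\[
L^{2\gamma_{\max}}\subset L^{2\Gamma}\subset L^{2\gamma_{\min}} .
\]
For $2\Gamma=\theta\mathrm I$ it is the usual space $L^\theta$. In general it may be viewed as a continuous-time analogue of the iterated $L^p(L^q)$ spaces studied by Qiu \cite{Qiu}. The next theorem compares these spaces through their linear and order structure only.

\begin{theorem}\label{thm-lattice}
For two models, possibly on different spaces, $L^{2\Gamma}$ and $L^{2\Gamma'}$ are isomorphic as vector lattices if and only if \eqref{dichotomy} holds.
\end{theorem}

\begin{proof}
Two models with the same matrix have isomorphic spaces, by Brownian scaling. Sufficiency thus follows from the last part of Theorem \ref{thm-main}.

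Conversely, let $\mathcal T:L^{2\Gamma}\to L^{2\Gamma'}$ be a lattice isomorphism and put $w=\mathcal T1$. No nonzero element is disjoint from $1$, so $w>0$ a.s. Indicators are exactly the solutions of $F\wedge(1-F)=0$. Hence $\mathcal T\one_A=w\one_{\mathcal UA}$ for a Boolean isomorphism $\mathcal U$ between the two $\sigma$-fields modulo null sets. Extend $\mathcal U$ to random variables in the usual way. Since $\mathcal T$ is linear and preserves suprema of increasing sequences, $\mathcal TF=w\,\mathcal UF$ for all $F\in L^{2\Gamma}$.

Transporting $\PP$ and $W$ by $\mathcal U$ gives a model on $\Omega'$ with matrix $\Gamma$. Its probability is equivalent to $\PP'$, and its domain is $\mathcal U(\Dom(\cE))$. Choose $n$ such that $A_0=\{1/n\leq w\leq n\}$ is non-null. For $\xi\geq0$ vanishing outside $A_0$,
\[
\xi\in\mathcal U(\Dom(\cE))\iff e^\xi\one_{A_0}\in\mathcal U(L^{2\Gamma})\iff we^\xi\one_{A_0}\in L^{2\Gamma'}\iff\xi\in\Dom(\cE').
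\]
So Assumption \ref{ass} holds, and Theorem \ref{thm-main} gives \eqref{dichotomy}.
\end{proof}

\begin{remark}
For $0<p<q$, the matrices $2\Gamma=\mathrm{diag}\{p,\theta,q\}$ with $p\leq\theta\leq q$ give a continuum of pairwise non-isomorphic vector lattices. By Theorem \ref{thm-finite}, each of their criteria reproduces the others on finite partitions with any prescribed accuracy. When $p=q$, Theorem \ref{thm-lattice} reduces to the familiar fact that the $L^p$ space over Wiener measure does not depend on the dimension.
\end{remark}

\end{document}
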